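# A Short Stability Proof for Event-Triggered Control of Uncertain Discrete-time Linear Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—** This paper gives a short proof of the main theorem of Tripathy, Kar and Paul (arXiv:1512.07201) on event-triggered control of a discrete-time linear system with mismatched uncertainty. The theorem assumes a positive definite Riccati solution $P$ and three matrix inequalities involving a weight $Z$, and it concludes input-to-state stability (ISS). The key observation is that the hypothesis $Z>0$ already forces $Z\ge 3P$. The next state is a sum of three vectors, so the triangle and Cauchy–Schwarz inequalities can replace the matrix estimates of cross terms. The hypotheses, gains and triggering threshold are unchanged. The proof also shows that, under the triggering rule with design parameter $\sigma\in(0,1)$, each step multiplies $x^TPx$ by at most $(2+\sigma)/3$.

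***Index Terms*—** Event-triggered control, robust control, mismatched uncertainty, Riccati equation, input-to-state stability.

## I. Introduction

When a feedback loop is closed over a shared network, each transmission costs bandwidth and energy. Event-triggered control therefore sends a measurement only when the previous one has become too inaccurate. Tabuada [4] obtained such a rule from an ISS Lyapunov function by comparing the measurement error with the state. Eqtami et al. [5] developed this approach in discrete time, and Heemels et al. [6] studied event conditions that are checked periodically.

The plant model may also be uncertain. Lin [7] designs robust controllers by solving an optimal control problem for an auxiliary system, with the uncertainty bound included in the cost. Garcia and Antsaklis [8] combine optimal design and event-triggering for matched uncertainty. Tripathy, Kar and Paul treat mismatched uncertainty in discrete time in [1] and in its journal version [2]. Their main result, Theorem 2 of [1], gives an explicit triggering threshold that ensures ISS. Tripathy, Chamanbaz and Bouffanais [3] extend a variant of the design to denial-of-service attacks.

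The proofs in [1] and [3] expand the Lyapunov difference and bound its cross terms with a matrix inequality of the kind used in [9]. The present paper shows that Theorem 2 of [1] needs neither the expansion nor that inequality.

### Highlights of contributions

**(i)** Theorem 2 of [1] is proved in full under its original hypotheses, without assuming any result of [1]–[3]. The new step is the comparison $Z\ge3P$, which follows from the scalar arithmetic–geometric mean inequality.

**(ii)** Under the same hypotheses, a single estimate gives both ISS and the decay factor $(2+\sigma)/3$ of the triggered loop. It also covers the case in which the matrix $Q_1$ that sets the threshold is only positive semidefinite.

**(iii)** An exact example shows that Lemma 2 of [1], which is stated there without proof, fails as printed. The theorem itself remains correct.

### Notation & Definitions

The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, and $B^+$ is the Moore–Penrose inverse of $B$. For symmetric matrices, $X\ge Y$ (respectively $X>Y$) means that $X-Y$ is positive semidefinite (respectively definite). The extreme eigenvalues of a symmetric $X$ are $\lambda_{\min}(X)$ and $\lambda_{\max}(X)$. If $X>0$, then $\|x\|_X=(x^TXx)^{1/2}$ is a norm.

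**Definition 1** (see [10]). A system with state $x$ and input $e$ is *ISS* if there are a class $\mathcal{KL}$ function $\eta$ and a class $\mathcal K_\infty$ function $\gamma$ such that every solution satisfies

$$
\|x(k)\|\le \eta(\|x(0)\|,k)+\gamma\Big(\sup_{j\ge0}\|e(j)\|\Big),\qquad k\ge0 .
$$

## II. Robust Control Design

This section recalls the model and the design of [1].

*System description:* The plant is

$$
x(k+1)=\big(A+\Delta A(p)\big)x(k)+Bu(k), \tag{1}
$$

with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The unknown parameter $p$ lies in a set $\Omega$ and may change at every step. The range of $\Delta A(p)$ need not lie in that of $B$, so the uncertainty may be mismatched.

*Optimal control approach:* Fix scalars $\alpha,\beta$ and matrices $Q\ge0$, $F\ge0$, $R_1>0$, $R_2>0$, and put $G=\alpha(I-BB^+)$. The design uses the virtual system $x(k+1)=Ax(k)+Bu(k)+Gv(k)$, with state weight $Q+F+\beta^2I$ and input weights $R_1,R_2$. Its Riccati equation is

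$$
P=A^TW^{-1}A+Q+F+\beta^2I,\qquad W=P^{-1}+BR_1^{-1}B^T+GR_2^{-1}G^T. \tag{2}
$$

For a solution $P>0$, the gains of the inputs $u$ and $v$ are

$$
K=-R_1^{-1}B^TM,\qquad L=-R_2^{-1}G^TM,\qquad\text{where } M=W^{-1}A. \tag{3}
$$

Write $A_c=A+BK$ and $V(x)=x^TPx$.

**Remark 1.** Equations (2) and (3) are equations (13), (16) and (17) of [1]. The last of these prints $B^TR_1^{-1}B$ in place of $BR_1^{-1}B^T$, a misprint as the dimensions show. Only the formulas are used below, and optimality plays no role.

*Event-triggered input:* The input $u(k)=Kx(k_i)$ is held for $k_i\le k<k_{i+1}$. For a threshold $\mu_1\ge0$, the update instants are

$$
k_0=0,\qquad k_{i+1}=\inf\big\{k>k_i:\ \|x(k_i)-x(k)\|^2\ge\mu_1\|x(k)\|^2\big\}, \tag{4}
$$

with $\inf\emptyset=\infty$. In terms of the measurement error $e(k)=x(k_i)-x(k)$ for $k_i\le k<k_{i+1}$, the closed loop is

$$
x(k+1)=A_cx(k)+\Delta A\,x(k)+BKe(k). \tag{5}
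$$

**Problem Statement:** Under the hypotheses of [1, Theorem 2], show that (5) is ISS with respect to $e$ and that rule (4) makes the origin asymptotically stable.

*Proposed solution:* Measure each of the three terms of (5) in one norm $\|\cdot\|_Z$. The Riccati equation bounds the first two terms, and the triggering rule bounds the third.

## III. Main Theoretical Results

The following is Theorem 2 of [1], with explicit bounds added to its conclusion.

**Theorem 1.** *Let $P>0$ solve (2), and let $K,L$ be given by (3). Let $\epsilon>0$ be such that $\epsilon^{-1}I-P$ is invertible and*

$$
Z:=\epsilon^{-1}I+P(\epsilon^{-1}I-P)^{-1}P>0, \tag{6}
$$

$$
\Delta A(p)^TZ\,\Delta A(p)\le F\quad\text{for all }p\in\Omega, \tag{7}
$$

$$
Q_1:=\beta^2I+K^TR_1K+L^TR_2L-A_c^TZA_c\ge0. \tag{8}
$$

*For $\sigma\in(0,1)$, put*

$$
c=\|K^TB^TZBK\|,\qquad \mu_1=\frac{\sigma\lambda_{\min}(Q_1)}{c},\qquad \rho=\frac{2+\sigma}{3}<1 .
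$$

*(If $c=0$, any $\mu_1\ge0$ may be used.) Then the following hold for every sequence of parameters in $\Omega$.*

*(a) System (5) is ISS with respect to $e$. For every input sequence $e$,*

$$
V(x(k))\le\rho^kV(x(0))+\frac{\rho c}{\sigma(1-\rho)}\,\sup_{j\ge0}\|e(j)\|^2. \tag{9}
$$

*(b) Under rule (4), $V(x(k+1))\le\rho V(x(k))$ for all $k\ge0$. In particular, the origin is globally exponentially stable.*

The proof uses two lemmas. The first is the key observation.

**Lemma 1.** *If $P>0$ and (6) holds, then $Z\ge3P$.*

*Proof.* An orthonormal eigenbasis of $P$ also diagonalizes $Z$. Let $\lambda>0$ be an eigenvalue of $P$, and put $d=\epsilon^{-1}-\lambda\ne0$. The corresponding eigenvalue of $Z$ is $z=\lambda+d+\lambda^2/d$, so

$$
|z-\lambda|=|d|+\frac{\lambda^2}{|d|}\ge2\lambda .
$$

Hence $z\ge3\lambda$ or $z\le-\lambda$, and $Z>0$ excludes the second case. ∎

The second lemma is a consequence of a standard linear-quadratic identity, which appears for this design in [3, Lemma 3].

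**Lemma 2.** *Under the hypotheses of Theorem 1, $\|A_cx\|_Z^2+\|\Delta A\,x\|_Z^2\le V(x)-x^TQ_1x$ for all $x$.*

*Proof.* By the definitions of $W$, $M$, $K$ and $L$,

$$
A^TW^{-1}A=M^TWM=M^TP^{-1}M+K^TR_1K+L^TR_2L. \tag{10}
$$

Substitute this into (2) and discard $Q+M^TP^{-1}M\ge0$. By the definition of $Q_1$, the result is $P\ge Q_1+A_c^TZA_c+F$. Now apply (7). ∎

*Proof of Theorem 1.* Write $x=x(k)$, $e=e(k)$ and $x_+=x(k+1)$. Apply in turn Lemma 1 with the triangle inequality, the Cauchy–Schwarz inequality with weights $1,1,\sigma$, and Lemma 2:

$$
\begin{aligned}
V(x_+)&\le\tfrac13\big(\|A_cx\|_Z+\|\Delta A\,x\|_Z+\|BKe\|_Z\big)^2\\
&\le\tfrac{2+\sigma}{3}\big(\|A_cx\|_Z^2+\|\Delta A\,x\|_Z^2+\sigma^{-1}\|BKe\|_Z^2\big)\\
&\le\rho\,\big(V(x)-x^TQ_1x+\sigma^{-1}\|BKe\|_Z^2\big).
\end{aligned} \tag{11}
$$

(a) Since $Q_1\ge0$ and $\|BKe\|_Z^2\le c\|e\|^2$, inequality (11) gives $V(x_+)\le\rho V(x)+(\rho c/\sigma)\|e\|^2$. Iterating gives (9). As $P>0$, taking square roots in (9) gives the bound in Definition 1.

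(b) At an update instant $e=0$, and at every other instant $\|e\|^2<\mu_1\|x\|^2$. In both cases

$$
\|BKe\|_Z^2\le c\mu_1\|x\|^2\le\sigma\,x^TQ_1x ,
$$

so (11) gives $V(x_+)\le\rho V(x)$. ∎

**Remark 2.** The derivation of (11) is valid for every $\sigma>0$. At $\sigma=1$ it reads

$$
V(x_+)-V(x)\le-x^TQ_1x+e^TK^TB^TZBKe. \tag{12}
$$

This is inequality (33) of [1], so the dissipation estimate of that paper is recovered with the same constants.

**Remark 3.** If $Q_1$ is singular and $c>0$, then $\mu_1=0$ and the input is updated at every step. In this case (12) does not give strict decrease of $V$, even for $e=0$. Inequality (11) does, because $\rho<1$.

### Comparison with existing results

The proof in [1] rests on two lemmas whose proofs are omitted. The first is an instance of the cross-term bound

$$
2y^TPw+w^TPw\le y^TP(\epsilon^{-1}I-P)^{-1}Py+\epsilon^{-1}\|w\|^2, \tag{13}
$$

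which holds when $\epsilon^{-1}I-P>0$. To write that argument out, one deduces this sign condition from (6) and proves (13) by completing a matrix square. One then expands $V(x_+)$ into nine terms and applies (13) to the three cyclic pairs of summands in (5). Here Lemma 1 and the first two lines of (11) replace all of these steps. The second lemma of [1] fails as printed (see Section IV), but (10) supplies what that proof needs from it.

The later proof in [3, Theorem 1, Case 1] concerns a variant with different hypotheses and a different threshold. It uses the nine-term expansion, a cross-term lemma, the matrix inversion lemma, identity (10), and Young's inequality with a further parameter. Of these ingredients, the present proof retains only (10). The authors of [3] attribute their lemmas to [2] and [9]. The full text of [2] was not consulted, so it is compared here only through the account in [3].

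The periodic result [1, Theorem 1] and the matched result [1, Corollary 1] are separate statements with their own hypotheses. They are neither used nor reproved here.

## IV. Numerical Examples and Comparative Studies

All numbers in this section are exact. Consider the open-loop unstable system with mismatched uncertainty given by

$$
A=\begin{bmatrix}0.2&0\\0&2\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad \Delta A=\begin{bmatrix}p&p\\0&0\end{bmatrix},\quad |p|\le0.2 .
$$

Choose $\alpha=1$, $\beta^2=2$, $R_1=1$, $R_2=I$, $F=3I$, $Q=\operatorname{diag}(3.964,\,0.4)$ and $\epsilon=1/18$. For $P=9I$ one has $W=\frac{10}{9}I$ and $A^TW^{-1}A=\operatorname{diag}(0.036,\,3.6)$, so (2) holds. The remaining matrices are

$$
K=\begin{bmatrix}0&-1.8\end{bmatrix},\qquad L=\operatorname{diag}(-0.18,\,0),\qquad A_c=0.2I,
$$

$$
Z=27I,\qquad Q_1=\operatorname{diag}(0.9524,\,4.16).
$$

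Also $\Delta A^TZ\Delta A\le54p^2I\le F$, so all hypotheses of Theorem 1 hold. Since $Z=3P$ here, the constant in Lemma 1 cannot be increased.

For $\sigma=0.1$, Theorem 1(b) gives $\|x(k)\|^2\le0.7^k\|x(0)\|^2$. The decay factor obtained directly from (12) in this example is $1-(1-\sigma)\lambda_{\min}(Q_1)/\lambda_{\max}(P)=0.90476$.

Finally, Lemma 2 of [1] asserts that (2), (3) and (6) imply

$$
A_c^TZA_c-A^TW^{-1}A\le A_c^T(P^{-1}-\epsilon I)^{-1}A_c-L^TR_2L-K^TR_1K .
$$

In this example the left side is $\operatorname{diag}(1.044,\,-2.52)$ and the right side is $\operatorname{diag}(0.6876,\,-2.52)$. The first diagonal entries violate the assertion.

## V. Conclusion

Under its original hypotheses, the event-triggered stability theorem of [1] follows from the comparison $Z\ge3P$, one substitution in the Riccati equation and a three-line norm estimate. The same estimate gives an explicit ISS bound and the decay factor $(2+\sigma)/3$ for the triggered loop. Whether this factor can be lowered under the same hypotheses is not settled here.
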